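\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,indentfirst,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\oc}{\overline{c}}
\newcommand{\hc}{\widehat{c}}
\newcommand{\ur}{\underline{r}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\allowdisplaybreaks

\begin{document}

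\title{Optimal Dividends and Non-Cheap Reinsurance for $n$ Collaborating\\ Business Lines, and the First-Order Cost of Capital Transfers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an insurer with $n$ business lines whose risks are correlated Brownian motions with drift and nondegenerate covariance. Each line pays dividends at a bounded rate and buys proportional reinsurance, possibly at a higher loading than its own. Capital can be moved between the lines at a proportional cost $\eps$. The objective is the expected weighted sum of discounted dividends up to the first ruin. For $\eps=0$, we obtain the value function and an optimal strategy in elementary parametric form, with constants fixed by at most $n$ monotone scalar equations. This extends the solution of Boonen, Dela Vega, and Zou for two lines and cheap reinsurance, and it corrects two of their three scenarios. For $\eps>0$, we give an explicit strategy that is within $O(\eps)$ of optimal, uniformly in the initial surplus. We also determine the exact first-order loss of value as $\eps\downarrow0$. For two lines, its coefficient is the cost of injecting capital only when a line is at zero.
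\end{abstract}

\section{Introduction}\label{sec:intro}

Since \citet{definetti1957}, the expected discounted dividends paid before ruin have served as a standard measure of the value of an insurance business. For a single line in the diffusion model with a bounded dividend rate, the optimal payout is a threshold strategy \citep{jeanblanc1995,asmussen1997}. \citet{hojgaard1999} add \emph{cheap} proportional reinsurance, meaning that the reinsurer uses the insurer's loading. A higher loading acts like a constant liability payment, and one-line problems of this kind are treated by \citet{taksar1998} and \citet{choulli2003}.

With several lines, capital can be moved to a line in distress. \citet{albrecher2017} study such collaboration between two companies with compound Poisson claims. \citet{gu2018} consider two diffusion lines, with and without proportional transfer costs, but with unbounded dividends and no reinsurance.

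The work closest to ours is \citet{bdz2025}. It combines bounded dividend rates, cheap proportional reinsurance, and free transfers for two correlated lines, and it states a closed-form solution in three scenarios. Two later papers vary this model. \citet{bd2025} treat excess-of-loss reinsurance for two independent lines. \citet{bdg2026} treat two correlated lines with unbounded dividends and model uncertainty. In their setting they observe that the retention of one line does not stay constant once the other line has stopped buying reinsurance. The solutions in all three papers need two lines, cheap reinsurance, and free transfers; the last two restrictions are discussed in Remark 2.1 of \citet{bdg2026}.

We relax all three restrictions in the model of \citet{bdz2025}. Throughout, the covariance matrix is positive definite, and the reinsurance loadings, the weights, and the maximum dividend rates are positive and finite. Our contributions are the following.
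\begin{enumerate}
\item For free transfers, we solve the problem for any number of lines, any such covariance matrix, and cheap or non-cheap reinsurance (Theorem \ref{thm:free}). One construction covers all parameter values. The optimal retentions and dividend rates are unique until the aggregate surplus reaches zero.

\item We show that the strategies in Theorems 3.2 and 3.4 of \citet{bdz2025} are not optimal outside boundary cases, and that they can earn an arbitrarily small fraction of the value (Remark \ref{rem:compare}). Their conclusion that each ceded proportion is nonincreasing in the aggregate surplus remains true for two lines and extends to nonpositively correlated lines. It can fail for three lines (Proposition \ref{prop:mono}).

\item When a fraction $\eps$ of each transfer is lost, the reduction to the aggregate surplus is no longer available, and we do not obtain a closed form. We prove that an explicit strategy is within $O(\eps)$ of optimal for all initial surpluses, and that the value is $V_0-\eps\Phi+o(\eps)$ as $\eps\downarrow0$ (Theorem \ref{thm:cost}). The coefficient $\Phi$ is the least cost of the transfers needed to run the frictionless optimum. It is positive if there are at least two lines and some initial capital. For two lines we identify transfers that attain it.
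\end{enumerate}

Two ingredients of the first result are classical. Changing variables through the marginal value of surplus is the method of \citet{hojgaard1999}, also used by \citet{bdz2025}. The piecewise affine path of mean--variance efficient retentions goes back to \citet{definetti1940} and \citet{markowitz1956}; see \citet{pressacco2007}. The third result rests on a Lyapunov bound for the transfers and on a stability estimate for nearly optimal strategies.

Section \ref{sec:model} sets up the model, and Section \ref{sec:sol} contains the results. Examples follow in Section \ref{sec:num} and proofs in Section \ref{sec:proofs}. Section \ref{sec:concl} closes the paper, and two auxiliary lemmas are proved in the appendices.

\section{Model}\label{sec:model}

Let $n\ge1$, and let $W_1,\dots,W_n$ be standard Brownian motions with a positive definite correlation matrix $(\rho_{ij})$. We work with their augmented natural filtration. The claims of Line $i$ accrue as $\tilde\mu_i\,\dd t+\sigma_i\,\dd W_i(t)$, where $\tilde\mu_i,\sigma_i>0$, and its premium rate is $(1+\kappa_i)\tilde\mu_i$ with $\kappa_i\ge0$. Write $\Sigma_{ij}:=\rho_{ij}\sigma_i\sigma_j$. The manager has three controls.
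\begin{enumerate}
\item Reinsurance. Line $i$ retains a proportion $q_i(t)$ of its risk. It pays the reinsurer at the rate $(1+\kappa_i^R)(1-q_i(t))\tilde\mu_i$, where $\kappa_i^R\ge\kappa_i$ and $\kappa_i^R>0$. We set
\[
\mu_i:=\kappa_i^R\tilde\mu_i>0,\qquad \delta_i:=(\kappa_i^R-\kappa_i)\tilde\mu_i\ge0,\qquad \delta:=\sum_i\delta_i .
\]
Thus reinsurance is cheap exactly when $\delta=0$.
\item Capital transfers. For $i\ne j$, $L_{ij}(t)$ is the cumulative amount sent from Line $i$ to Line $j$. A fraction $\eps\in[0,1)$ of it is lost. We write $|L|:=\sum_{i\neq j}L_{ij}$ and $L(0-):=0$.
\item Dividends. Line $i$ pays at a rate $C_i(t)$ of at most $\oc_i\in(0,\infty)$.
\end{enumerate}

\begin{definition}
A strategy $\pi=(q,C,L)$ is \emph{admissible} if $q$ and $C$ are progressively measurable, $q_i\in[0,1]$, $C_i\in[0,\oc_i]$, and each $L_{ij}$ is adapted, finite, nonnegative, nondecreasing, and right-continuous.
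\end{definition}

Fix initial surpluses $\bx=(x_1,\dots,x_n)\in\Rb_+^n$, and always write $s:=\sum_ix_i$. The surplus of Line $i$ before transfers is $Y_i$, and its actual surplus is $X_i$, where
\begin{align}
Y_i(t)&=x_i+\int_0^t\big[\mu_iq_i(z)-\delta_i-C_i(z)\big]\dd z-\int_0^t\sigma_iq_i(z)\,\dd W_i(z),\label{eq:Y}\\
X_i&=Y_i+N_i(L)-\eps\sum_{j\ne i}L_{ji},\qquad N_i(L):=\sum_{j\ne i}(L_{ji}-L_{ij}).\label{eq:X}
\end{align}
We put $X(0-):=\bx$. The aggregate surplus is $S:=\sum_iX_i=\sum_iY_i-\eps|L|$, and the first ruin time is $\tau:=\inf\{t\ge0:\min_iX_i(t)<0\}$. Given a discount rate $\beta>0$ and weights $a_1\ge\dots\ge a_n>0$, the problem is to find
\begin{equation}\label{eq:V}
V_\eps(\bx):=\sup_{\pi\text{ admissible}}J_\eps(\bx;\pi),\qquad
J_\eps(\bx;\pi):=\E\int_0^\tau e^{-\beta t}\sum_ia_iC_i(t)\,\dd t .
\end{equation}
Clearly $V_\eps\le G:=\beta^{-1}\sum_ia_i\oc_i$.

\begin{remark}
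The model of \citet{bdz2025} is the case $n=2$, $\delta=0$, $\eps=0$. They use the ceded proportions $1-q_i$ as controls and give the larger weight to Line 2.
\end{remark}

When $\eps=0$, one expects $V_0(\bx)=g(s)$, where $g(0)=0$ and $g$ solves the HJB equation
\begin{equation}\label{eq:hjb}
\max_{q_i\in[0,1],\;c_i\in[0,\oc_i]}\Lc^{q,c}g(s)=0,\quad s>0,
\end{equation}
with
\[
\Lc^{q,c}g:=\Big(\mu^\top q-\delta-\sum_ic_i\Big)g'+\frac12\,q^\top\Sigma q\,g''-\beta g+\sum_ia_ic_i .
\]
We construct such a $g$ and verify optimality directly.

\section{Analytical Solutions}\label{sec:sol}

If $g'>0>g''$, the best $q$ in \eqref{eq:hjb} depends on $g$ only through the risk tolerance $r=-g'/g''$. For $r>0$, we therefore define
\begin{equation}\label{eq:h}
h(r):=\max_{q\in[0,1]^n}\Big\{\mu^\top q-\delta-\frac{q^\top\Sigma q}{2r}\Big\},\qquad F(r):=h(r)+\beta r .
\end{equation}
Let $Q(r)$ be the unique maximizer. Set $Q(0):=0$ and $h(0)=F(0):=-\delta$.

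\begin{lemma}\label{lem:Q}
The map $Q$ is Lipschitz on $[0,\infty)$. The half-line $(0,\infty)$ splits into finitely many intervals on which the sets $I=\{i:0<Q_i<1\}$ and $U=\{i:Q_i=1\}$ are constant. On each of them,
\[
Q(r)=rb+d,\qquad h(r)=\frac{Ar}{2}+\mu^\top d-\delta-\frac{B}{2r},\qquad A:=b^\top\Sigma b,\quad B:=d^\top\Sigma d,
\]
where $b_I=\Sigma_{II}^{-1}\mu_I$, $d_I=-\Sigma_{II}^{-1}\Sigma_{IU}\mathbf 1$, $d_U=\mathbf 1$, and all other entries of $b$ and $d$ vanish. On the first interval, $d=0$ and $A>0$. Moreover, $h\in C^1(0,\infty)$ and $h'(r)=Q(r)^\top\Sigma Q(r)/(2r^2)>0$.
\end{lemma}

\begin{proof}
This is done in Appendix \ref{app:Q}.
\end{proof}

In particular, $F$ is an increasing bijection from $[0,\infty)$ onto $[-\delta,\infty)$.

\subsection{The case of $\eps=0$}

Let $\hc_k:=\oc_1+\dots+\oc_k$ and $\hc_0:=0$. Put $r_n:=F^{-1}(\hc_n)$ and $r_0:=F^{-1}(0)$. For $k=n-1,\dots,1$ in turn, let $r_k\in(F^{-1}(\hc_k),r_{k+1}]$ solve
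\begin{equation}\label{eq:rk}
\int_{r_k}^{r_{k+1}}\frac{h'(r)}{F(r)-\hc_k}\,\dd r=\ln\frac{a_k}{a_{k+1}} .
\end{equation}
Define $\omega(r):=h'(r)/(F(r)-\hc_k)$ for $r\in(r_k,r_{k+1}]$ and $0\le k<n$. For $r\in(r_0,r_n]$, set
\begin{equation}\label{eq:py}
p(r):=a_n\exp\Big(\int_r^{r_n}\omega(z)\,\dd z\Big),\qquad
y(r):=\frac1\beta\Big[p(r)h(r)+\sum_i\oc_i\big(a_i-p(r)\big)^+\Big].
\end{equation}
Let $\ur:=\inf\{r\in(r_0,r_n]:y(r)>0\}$, with $\ur:=r_n$ if this set is empty. Finally, define
\begin{equation}\label{eq:chi}
\chi(r):=\int_{\ur}^rz\,\omega(z)\,\dd z\quad(\ur\le r\le r_n),\qquad u_i:=\chi(r_i\vee\ur),\qquad R(s):=\chi^{-1}(s\wedge u_n).
\end{equation}
The functions $\chi$, $y$, and $p$ will be the aggregate surplus, the value, and the marginal value at risk tolerance $r$. The candidate controls are
\begin{equation}\label{eq:feedback}
q^*(s):=Q(R(s)),\qquad C_i^*(s):=\oc_i\,\mathbf 1_{\{s>u_i\}} .
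\end{equation}

\begin{definition}\label{def:rebal}
For $\eps\in[0,1)$, the \emph{rebalancing strategy} $\bar\pi^\eps$ uses $q^*(S(t))$ and $C^*(S(t))$. Whenever $S(t-)>0$ and $\min_iX_i(t-)\le S(t-)/(2n)$, it brings all lines to the common level $\ell$ determined by
\[
(1-\eps)\sum_i\big(X_i(t-)-\ell\big)^+=\sum_i\big(\ell-X_i(t-)\big)^+ .
\]
Lines above $\ell$ send their excess, which is shared in proportion to the shortfalls of the others. Once $S$ has reached zero, the strategy sets $q=C=0$ and makes no further transfers.
\end{definition}

We write $S^*$, $Y^*$, and $\bar L$ for the processes $S$, $Y$, and $L$ under $\bar\pi^0$, and $\tau^*:=\inf\{t:S^*(t)=0\}$.

\begin{theorem}\label{thm:free}
In the model of Section \ref{sec:model} with $\eps=0$, the following statements hold.
\begin{enumerate}
\item Each equation \eqref{eq:rk} has exactly one solution, $y$ and $\chi$ are strictly increasing, and $0\le u_1\le\dots\le u_n<\infty$. If $\delta=0$, then $\ur=0$ and $u_1>0$.

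\item The functions $p$ and $\chi$ are piecewise elementary. Consider a subinterval of $(r_k,r_{k+1})$ on which $b$ and $d$ are constant, and let $\gamma:=A/(A+2\beta)$. If $B=0$, then, with $\xi:=2(\delta+\hc_k)/(A+2\beta)$,
\begin{equation}\label{eq:B0}
p(r)=K_1(r-\xi)^{-\gamma},\qquad \chi(r)=K_2+\gamma r+\gamma\xi\ln(r-\xi).
\end{equation}
If $B>0$, let $\xi_-<0<\xi_+$ be the roots of $P(r):=(A+2\beta)r^2+2(\mu^\top d-\delta-\hc_k)r-B$, and let $\gamma_\pm:=(A\xi_\pm^2+B)/((A+2\beta)\xi_\pm^2+B)$. Then
\begin{equation}\label{eq:Bpos}
p(r)=K_1\,r\prod_\pm(r-\xi_\pm)^{-\gamma_\pm},\qquad \chi(r)=K_2+\gamma r+\sum_\pm\gamma_\pm\xi_\pm\ln(r-\xi_\pm).
\end{equation}
The constants $K_1,K_2$ on each piece are fixed by continuity, $p(r_n)=a_n$, and $\chi(\ur)=0$.

\item We have $V_0(\bx)=g(s)$, where $g(0):=0$ and
\begin{equation}\label{eq:g}
g(s):=\begin{cases}y(R(s))&\text{if }0<s\le u_n,\\ G-\big(G-g(u_n)\big)e^{-(s-u_n)/r_n}&\text{if }s>u_n.\end{cases}
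\end{equation}
The function $g$ belongs to $C[0,\infty)\cap C^2(0,\infty)$, solves \eqref{eq:hjb}, and satisfies $g'>0$ and $g''=-g'/R<0$.

\item The strategy $\bar\pi^0$ is admissible and optimal. If $s>0$, every optimal strategy satisfies $(q,C)=(q^*(S^*),C^*(S^*))$, $\dd t\otimes\dd\Pb$-almost everywhere on $[0,\tau^*)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The risk tolerance $R$ rises strictly up to the last dividend threshold and then stays at $r_n$, which is the root of a linear or quadratic equation. Working downward from $r_n$ replaces a coupled smooth-fit system by successive scalar equations. The order of the reinsurance and dividend switching points need not be guessed. If $G\le a_nr_n$, which requires $\delta>0$, all thresholds vanish and $g(s)=G(1-e^{-s/r_n})$.
\end{remark}

\begin{proposition}\label{prop:mono}
The optimal retentions for $\eps=0$ have the following properties.
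\begin{enumerate}
\item Let $n=2$ and $b^*:=\Sigma^{-1}\mu$, and choose $\{i,j\}=\{1,2\}$ with $b_i^*\ge b_j^*$. Put $\hat r:=1/b_i^*$ if $b_j^*\ge0$, and $\hat r:=\sigma_i^2/\mu_i$ otherwise. Then
\begin{equation}\label{eq:two}
Q_i(r)=1\wedge\frac r{\hat r},\qquad Q_j(r)=1\wedge\frac{\big(r\mu_j-\Sigma_{12}Q_i(r)\big)^+}{\sigma_j^2}.
\end{equation}
\item Every component of $q^*$ is nondecreasing if $n\le2$, or if all correlations between distinct lines are nonpositive. For $n=3$ this can fail, even with $\delta=0$ and nonnegative correlations.
\end{enumerate}
\end{proposition}

\begin{remark}\label{rem:compare}
Let $n=2$, $\delta=0$, and $b_i^*\ge b_j^*>0$. This covers Assumption 3.1 of \citet{bdz2025}, whose ratio $w_1/w_2$ equals $b_j^*/b_i^*$ and whose critical payout rate $N_3N_2/(2N_1)$ equals $F(\hat r)$. If $\oc_1+\oc_2<F(\hat r)$, only \eqref{eq:B0} occurs, and we recover their Theorem 3.6.

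Their Theorems 3.2 and 3.4 freeze $q_j$ at $b_j^*/b_i^*$ once $q_i=1$. This rests on their Lemma 5.1, whose proof excludes a positive Lagrange multiplier beyond the switching point by evaluating a strict inequality at that point, where it becomes an equality. Suppose that $b_j^*<b_i^*$ and $\oc_1+\oc_2>F(\hat r)$. Then $r_n>\hat r$, so \eqref{eq:two} gives $q_j^*>b_j^*/b_i^*$ on $[u_n,\infty)$. For $s>0$, the diffusion $S^*$ spends positive time there with positive probability. By Item 4 of Theorem \ref{thm:free}, the frozen strategy is not optimal. This agrees with the observation of \citet{bdg2026} for unbounded dividends.

The loss can be almost total. Fix $\beta$, the weights, and the maximum dividend rates. Take $\rho_{12}=1/2$, $\mu_i=\sigma_i=\eta<1$, and $\mu_j=\sigma_j=1$. Then $b_j^*/b_i^*=\eta$ and $F(\hat r)=O(\eta)$. A strategy with $q_j\le\eta$ has $\mu^\top q\le2\eta$, so It\^o's formula for $e^{-\beta t}S(t)$ gives $J_0\le a_1(s+2\eta/\beta)$. On the other hand, $V_0$ is at least the value of running Line $j$ alone with capital $s$. By \eqref{eq:B0} with $n=1$, that value is $Ks^{2\beta/(1+2\beta)}$ for small $s$, with $K>0$ independent of $\eta$. At $s=\eta$, the ratio $J_0/V_0$ is therefore $O(\eta^{1/(1+2\beta)})$.
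\end{remark}

\subsection{The case of $\eps>0$}

When transfers are free, many transfer processes support the optimal retentions and dividends. Let $\Tc(\bx)$ be the set of admissible $L$ such that $Y_i^*+N_i(L)\ge0$ on $[0,\tau^*)$ for all $i$. It is convex and contains $\bar L$. We charge each transfer at the marginal value of surplus and define
\begin{equation}\label{eq:Phi}
\Gamma(L):=\E\int_{[0,\tau^*)}e^{-\beta t}g'(S^*(t))\,\dd|L|(t),\qquad \Phi(\bx):=\inf_{L\in\Tc(\bx)}\Gamma(L).
\end{equation}

\begin{theorem}\label{thm:cost}
In the model of Section \ref{sec:model}, there is a constant $K_0$, independent of $\bx$ and $\eps$, for which the function
\[
\Psi(s):=K_0\,g(s)\Big(1+\ln\frac{G}{g(s)}\Big)\le K_0G,\qquad \Psi(0):=0,
\]
has the following properties.
\begin{enumerate}
\item For all $\eps\in[0,1)$ and $\bx\in\Rb_+^n$, the strategy $\bar\pi^\eps$ is admissible and
\[
g(s)-\eps\Psi(s)\le J_\eps(\bx;\bar\pi^\eps)\le V_\eps(\bx)\le g(s).
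\]
\item For each $\bx$ with $s>0$,
\begin{equation}\label{eq:expansion}
V_\eps(\bx)=g(s)-\eps\,\Phi(\bx)+o(\eps)\qquad\text{as }\eps\downarrow0 .
\end{equation}
If $n\ge2$, then $0<\Phi(\bx)\le\Psi(s)$, so the loss is of exact order $\eps$.
\item If $n=2$ and $s>0$, then $\Phi(\bx)=\Gamma(L^\circ)$. Here $L^\circ\in\Tc(\bx)$ is continuous, starts at zero, and injects capital into a line only when that line is at zero. On $[0,\tau^*)$ it satisfies
\begin{equation}\label{eq:refl}
L^\circ_{21}(t)=\sup_{z\le t}\big(L^\circ_{12}(z)-Y_1^*(z)\big)^+,\qquad L^\circ_{12}(t)=\sup_{z\le t}\big(L^\circ_{21}(z)-Y_2^*(z)\big)^+ .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
The frictionless problem does not single out a transfer rule: $\bar\pi^0$ is optimal although it moves capital while all lines are solvent. For two lines, Item 3 gives a reason to prefer rescue-only transfers, since they minimize the first-order cost. For $n\ge3$ a donor must also be chosen, and we do not identify a minimizer in \eqref{eq:Phi}.
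\end{remark}

\section{Numerical Examples}\label{sec:num}

We first take the parameters of the first example in Section 4 of \citet{bdz2025}. In our numbering, they are $\mu=(2,4)$, $\sigma=(1,1.5)$, $\rho_{12}=0.6$, $\beta=0.5$, $a=(0.7,0.3)$, $\oc=(2,3)$, and $\delta=\eps=0$. By \eqref{eq:two}, Line 2 is fully retained from $\hat r=36/55$ onward. The retention of Line 1 is then $2r-0.9$, until it reaches one at $r=0.95$. Lemma \ref{lem:Q} gives
\[
F(r)=2.5r+2.2-\frac{0.72}{r}\quad(\hat r\le r\le0.95),\qquad F(r)=0.5r+6-\frac{2.525}{r}\quad(r\ge0.95).
\]
Hence $r_2=\sqrt{6.05}-1$, and \eqref{eq:rk} yields $r_1\approx0.739$. The resulting levels of aggregate surplus, rounded to two decimals, are shown below together with the long-run cession.
\begin{center}
\begin{tabular}{lcc}
\toprule
&Theorem \ref{thm:free}&\citet{bdz2025}\\
\midrule
Line 2 stops buying reinsurance&0.58&0.58\\
Line 1 starts paying dividends&0.65&0.62\\
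Line 1 stops buying reinsurance&1.02&never\\
Line 2 starts paying dividends&1.48&1.49\\
\midrule
Proportion of Line 1 ceded at large surplus&0&$13/22$\\
\bottomrule
\end{tabular}
\end{center}

Our second example has three lines, with
\begin{equation}\label{eq:three}
\mu=\begin{pmatrix}13\\9\\3\end{pmatrix},\quad
\Sigma=\begin{pmatrix}2&1&0\\1&2&1\\0&1&2\end{pmatrix},\quad
Q(r)=\begin{cases}(6r,\,r,\,r)&\text{if }0\le r\le\frac16,\\ (1,\,5r-\frac23,\,\frac13-r)&\text{if }\frac16\le r\le\frac13,\\ (1,\,1,\,\frac{3r-1}2)&\text{if }\frac13\le r\le1.\end{cases}
\end{equation}
If $\delta=0$ and $\hc_3\ge F(1)=20+\beta$, then $R$ passes through all of $[0,1]$. As the insurer becomes richer, the retention of Line 3 rises to $1/6$, falls back to zero, and then rises to one. The fall occurs because, once Line 1 is fully retained, the manager expands Line 2 quickly, and Line 3 is positively correlated with Line 2.

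\section{Proofs of the Main Results}\label{sec:proofs}

Below, $K$ denotes a finite positive constant that may change from line to line and never depends on $\eps$. We write
\[
\alpha_i(s):=\mu_iq_i^*(s)-\delta_i-C_i^*(s),\qquad v(s):=q^*(s)^\top\Sigma q^*(s).
\]

\subsection{Proof of Theorem \ref{thm:free}}

The lemmas in this subsection allow any $\eps\in[0,1)$, because they are also needed for Theorem \ref{thm:cost}.

\subsubsection*{Constructing the solution.}

We have $r_{k+1}\ge F^{-1}(\hc_{k+1})>F^{-1}(\hc_k)>0$ for $1\le k<n$, by downward induction. Since $F$ is $C^1$ and $h'>0$, the integral in \eqref{eq:rk} decreases continuously and strictly from $\infty$ to $0$ as $r_k$ runs through $(F^{-1}(\hc_k),r_{k+1}]$. So $r_k$ exists and is unique. The function $\omega$ is positive, piecewise continuous, and bounded on compact subsets of $(r_0,r_n]$. Hence $p$ is strictly decreasing, and $p(r_k)=a_k$ for $k\ge1$.

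On $(r_k,r_{k+1})$ we have $\beta y=p\,(h-\hc_k)+\sum_{i\le k}a_i\oc_i$. Using $p'=-\omega p$ and $h'=\omega\,(h+\beta r-\hc_k)$, we get
\begin{equation}\label{eq:yprime}
y'(r)=r\,\omega(r)\,p(r)>0,\qquad\text{and also}\qquad y(r_n)=G-a_nr_n,
\end{equation}
where the second identity uses $F(r_n)=\hc_n$.

By Lemma \ref{lem:Q}, $\omega(r)=(Ar^2+B)/(rP(r))$ on each piece, with $P(r)=2r(F(r)-\hc_k)>0$. If $B=0$, then $d=0$ and $\omega=\gamma/(r-\xi)$. If $B>0$, the identity $\xi_\pm P'(\xi_\pm)=(A+2\beta)\xi_\pm^2+B$ gives
\[
\omega(r)=-\frac1r+\sum_\pm\frac{\gamma_\pm}{r-\xi_\pm},\qquad r\,\omega(r)=\gamma+\sum_\pm\frac{\gamma_\pm\xi_\pm}{r-\xi_\pm}.
\]
Integration yields \eqref{eq:B0} and \eqref{eq:Bpos}.

Suppose that $\delta=0$. Then $r_0=0$, and near zero $\omega=\gamma/r$ and $y=Kr^{1-\gamma}$ with $\gamma\in(0,1)$. Thus $\ur=0$, $y(0+)=0$, $\chi(r)=\gamma r$ near zero, and $u_1>0$.

Suppose that $\delta>0$. Then $r_0>0$ and $h(r_0)=-\beta r_0<0$. Since $p>a_1$ on $(r_0,r_1)$, we have $y<0$ near $r_0$. So either $\ur\in(r_0,r_n)$ and $y(\ur)=0$, or $G\le a_nr_n$ and $\ur=r_n$. In all cases $\chi$ is finite, and Items 1 and 2 follow.

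On $(0,r_n]$, the derivative $h'$ is bounded above and away from zero, and $F(r)\le Kr$. Hence $\chi'=r\omega\ge1/K$, so $R$ and $q^*$ are Lipschitz. We also record that $v>0$ on $(0,\infty)$, and that
\begin{equation}\label{eq:origin}
|q^*(s)|+|\alpha(s)|\le Ks\ \text{ if }\delta=0,\qquad \inf_{s\ge0}v(s)>0\ \text{ if }\delta>0 .
\end{equation}

\subsubsection*{Checking the HJB equation.}

By \eqref{eq:yprime}, on $(0,u_n)$ we have $g'=p(R)$ and $g''=-p(R)/R$, first outside finitely many points and then everywhere by continuity. If $u_n>0$, then $G-g(u_n)=a_nr_n$, so both derivatives match at $u_n$. Thus $g$ has the regularity claimed in Item 3, and $g''=-g'/R$ on $(0,\infty)$. If $\delta>0$, then $g'(0+)<\infty$.

Moreover, $g'>a_i$ on $(0,u_i)$ and $g'<a_i$ on $(u_i,\infty)$. This follows from $p(r_i)=a_i$ when $u_n>0$, and from $g'(0+)=G/r_n\le a_n$ when $u_n=0$. Now
\[
\Lc^{q,c}g=g'\Big[\mu^\top q-\delta-\frac{q^\top\Sigma q}{2R}\Big]+\sum_i(a_i-g')c_i-\beta g .
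\]
This is maximized at $(q^*,C^*)$, with maximum $g'h(R)+\sum_i\oc_i(a_i-g')^+-\beta g$. For $s\le u_n$, the maximum vanishes by \eqref{eq:py}. For $s>u_n$, we have $G-g=r_ng'$, so it equals $g'\,(F(r_n)-\hc_n)=0$. This proves \eqref{eq:hjb}. The first-order condition at $q^*$ also gives
\begin{equation}\label{eq:gap}
-\Lc^{q,c}g\ \ge\ \frac12|g''|\,(q-q^*)^\top\Sigma(q-q^*)+\sum_i|a_i-g'|\,|c_i-C_i^*| .
\end{equation}

\subsubsection*{Bounding an arbitrary strategy.}

\begin{lemma}\label{lem:verify}
For every admissible $\pi$,
\[
g(s)-J_\eps(\bx;\pi)\ge\E\Big[\int_0^\tau e^{-\beta t}\big(-\Lc^{q,C}g\big)(S)\,\dd t+\eps\int_{[0,\tau)}e^{-\beta t}g'(S(t-))\,\dd|L|+e^{-\beta\tau}g(S(\tau-))\Big].
\]
The integrands are read as zero where $S(t-)=0$, and so is the last term when $\tau=\infty$. In particular, $V_\eps(\bx)\le g(s)$.
\end{lemma}

\begin{proof}
For $\eta>0$, the function $g_\eta:=g(\cdot+\eta)$ is $C^2$ with bounded derivatives on $[0,\infty)$ and solves \eqref{eq:hjb}. Apply It\^o's formula to $e^{-\beta t}g_\eta(S(t))$ on $[0,\tau\wedge T)$, where $S\ge0$. The stochastic integral has mean zero. By concavity, each jump lowers $g_\eta(S)$ by at least $\eps g_\eta'(S(t-))\Delta|L|(t)$. This gives the inequality with $g_\eta$ in place of $g$ and $\tau\wedge T$ in place of $\tau$. All terms inside the expectation are nonnegative, so Fatou's lemma applies as $T\to\infty$ and $\eta\downarrow0$.
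\end{proof}

\subsubsection*{Controlling the transfers.}

Extend $q^*$ and $C^*$ to negative arguments by their values at zero.

\begin{lemma}\label{lem:sde}
Let $H$ be adapted, nonnegative, nondecreasing, and right-continuous. The equation
\begin{equation}\label{eq:sde}
S(t)=s+\sum_i\int_0^t\alpha_i(S(z))\,\dd z-\sum_i\int_0^t\sigma_iq_i^*(S(z))\,\dd W_i(z)-H(t)
\end{equation}
has a unique strong solution. Almost surely, it spends zero Lebesgue time at each $u_i$.
\end{lemma}

\begin{proof}
This is done in Appendix \ref{app:sde}.
\end{proof}

\begin{lemma}\label{lem:rebal}
The strategy $\bar\pi^\eps$ is admissible. For a suitable $K_0$, its rebalancing times $T_1<T_2<\cdots$ and its payoff satisfy
\begin{equation}\label{eq:count}
\E\sum_{j:\,T_j<\infty}e^{-\beta T_j}g(S(T_j-))\le\Psi(s),\qquad J_\eps(\bx;\bar\pi^\eps)\ge g(s)-\eps\Psi(s).
\end{equation}
Moreover, $\Gamma(\bar L)\le\Psi(s)$.
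\end{lemma}

\begin{proof}
The case $s=0$ is trivial, so let $s>0$. Between rebalancing times, $S$ is given by Lemma \ref{lem:sde} with $H=0$. At $T_j$, the total amount sent is at most $S(T_j-)$, so $S(T_j)\ge(1-\eps)S(T_j-)$. This constructs the strategy up to $\zeta:=\lim_jT_j\wedge\inf\{t:S(t-)=0\}$, where $T_j=\infty$ if there are fewer than $j$ rebalancings. On $[0,\zeta)$ we have $X_i\ge S/(2n)>0$.

Let
\[
\Ac:=\sum_i\alpha_i\partial_i+\frac12\sum_{i,j}q_i^*q_j^*\Sigma_{ij}\partial_{ij}-\beta
\]
be the discounted generator of $X$ between transfers. By \eqref{eq:hjb}, $\Ac g=-\sum_ia_iC_i^*\le0$. Put $f(z):=z(1+\ln(G/z))$. On $(0,G]$ we have $f'(z)=\ln(G/z)\ge0$ and $f''(z)=-1/z$. Therefore
\begin{equation}\label{eq:Af}
\Ac f(g)\le-\beta g-\frac{v\,(g')^2}{2g}.
\end{equation}

Next, let $\phi(\bx):=\sum_ix_i^2/s^2=1/n+\sum_i(x_i/s-1/n)^2$. On $\Rb^n_+\setminus\{0\}$ we have $\phi\le1$, $|\nabla\phi|\le K/s$, and $|\nabla^2\phi|\le K/s^2$. Concavity gives $sg'\le g$, so the product rule yields
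\begin{equation}\label{eq:Aphi}
\Ac(g\phi)\le Kg\Big(\frac{|\alpha|}s+\frac{|q^*|^2}{s^2}\Big).
\end{equation}
If $s\ge1$ or $\delta=0$, the right side is at most $Kg$, by \eqref{eq:origin} and the boundedness of $\alpha$ and $q^*$. If $s<1$ and $\delta>0$, then $g\le g'(0+)s$. The right side is then at most $K/s$, while $v(g')^2/g\ge1/(Ks)$. By \eqref{eq:Af}, there is thus a constant $K_*$ such that
\[
\Lambda:=g\phi+K_*f(g)\quad\text{satisfies}\quad\Ac\Lambda\le0,\qquad 0\le\Lambda\le(1+K_*)f(g).
\]

A rebalancing lowers $\phi$ from at least $1/n+1/(4n^2)$ to $1/n$, and it does not raise $S$. Hence it lowers $\Lambda$ by at least $g(S(T_j-))/(4n^2)$. Apply It\^o's formula to $e^{-\beta t}\Lambda(X(t))$ up to $\zeta_m:=m\wedge T_m\wedge\inf\{t:S(t)\notin(1/m,m)\}$. Since $\zeta_m\uparrow\zeta$, we obtain the first bound in \eqref{eq:count} with $K_0:=4n^2(1+K_*)$.

Because $g(z)\ge g(1)(z\wedge1)$, this bound implies $\sum_jS(T_j-)<\infty$ almost surely on $\{\zeta<\infty\}$. On that event, $|L|(\zeta-)$ is therefore finite and $X(\zeta-)=0$, whether or not the $T_j$ accumulate. So $\bar\pi^\eps$ is defined for all times, it is admissible, and $\tau\ge\zeta$.

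Now apply It\^o's formula to $e^{-\beta t}g(S(t))$ up to $\zeta_m$. The terminal term tends to zero boundedly, and so
\[
g(s)-J_\eps(\bx;\bar\pi^\eps)=\E\sum_je^{-\beta T_j}\big[g(S(T_j-))-g(S(T_j))\big].
\]
Since $g((1-\eps)z)\ge(1-\eps)g(z)$, this is at most $\eps\Psi(s)$. Finally, for $\eps=0$ we have $g'(S^*(T_j))\Delta|\bar L|(T_j)\le g(S^*(T_j))$, which gives $\Gamma(\bar L)\le\Psi(s)$.
\end{proof}

Lemmas \ref{lem:verify} and \ref{lem:rebal} with $\eps=0$ show that $V_0(\bx)=g(s)$ and that $\bar\pi^0$ is optimal.

\subsubsection*{Proving stability and uniqueness.}

Let $s>0$. For integers $m$ with $s\in(1/m,m)$, put $\tau_m^*:=m\wedge\inf\{t:S^*(t)\notin(1/m,m)\}$. Then $\tau_m^*<\tau^*$ and $\tau_m^*\uparrow\tau^*$. For any strategy, define
\begin{equation}\label{eq:E}
\Ec(t):=\sum_i|Y_i(t)-Y_i^*(t)|+\eps|L|(t),\qquad\text{so that}\quad|S-S^*|\le\Ec .
\end{equation}

\begin{lemma}\label{lem:stable}
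Fix $\bx$ and $m$ as above. Consider a sequence of cost rates $\eps$ and admissible strategies $\pi$ along which $D:=g(s)-J_\eps(\bx;\pi)\to0$. Then $\Pb(\tau\le\tau_m^*)\to0$, and $\sup_{t\le\tau_m^*}\Ec(t)\to0$ in probability. Moreover, $(q,C)\to(q^*(S^*),C^*(S^*))$ in $\dd t\otimes\dd\Pb$-measure on $[0,\tau_m^*]$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $m$. Let $H:=\eps|L|$ and $Z:=\sum_iY_i-S^*=S-S^*+H$. The process $Z$ is continuous and starts at zero. Define
\[
\nu:=\tau_m^*\wedge\tau\wedge\inf\{t:|Z(t)|\vee H(t)\ge1/(4m)\},\qquad
\Theta:=|q-q^*(S)|^2+\sum_i|S-u_i|\,|C_i-C_i^*(S)| .
\]
For $t\le\nu$ we have $S(t-)\in[1/(2m),m+1]$. On this interval, $g$, $g'$, and $|g''|$ are bounded away from zero, and $|a_i-g'(z)|\ge|z-u_i|/K$. Lemma \ref{lem:verify} and \eqref{eq:gap} therefore give
\begin{equation}\label{eq:small}
\E\Big[\int_0^\nu\Theta\,\dd t+H(\nu-)+H(\nu)\mathbf 1_{\{\nu<\tau\}}+\mathbf 1_{\{\nu=\tau\}}\Big]\le KD .
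\end{equation}

For real $z,z'$ and $c\in[0,\oc_i]$,
\[
(z-z')\big(c-C_i^*(z')\big)=(u_i-z')\big(c-C_i^*(z')\big)+(z-u_i)\big(C_i^*(z)-C_i^*(z')\big)+(z-u_i)\big(c-C_i^*(z)\big).
\]
The first two terms on the right are nonnegative. Taking $z=S$, $z'=S^*$, and using that $q^*$ is Lipschitz, we find on $[0,\nu)$ that
\[
-Z\big(C_i-C_i^*(S^*)\big)\le\Theta+\oc_iH,\qquad |q-q^*(S^*)|^2\le K(\Theta+Z^2+H).
\]
It\^o's formula for $Z^2$ and \eqref{eq:small} now yield
\[
\E Z(t\wedge\nu)^2\le KD+K\int_0^t\E Z(z\wedge\nu)^2\,\dd z .
\]
Since $\nu\le m$, Gronwall's inequality gives $\sup_t\E Z(t\wedge\nu)^2\le KD$.

Unless $\nu=\tau_m^*<\tau$, one of three events occurs: $\nu=\tau$; or $|Z(\nu)|\ge1/(4m)$; or $\nu<\tau$ and $H(\nu)\ge1/(4m)$. Each has probability at most $KD$. Hence $\Pb(\nu=\tau_m^*<\tau)\to1$ and $H(\tau_m^*)\to0$ in probability. Also, $S\to S^*$ and $\Theta\to0$ in measure on $[0,\tau_m^*]$. As $S^*\ne u_i$ almost everywhere there, $(q,C)$ converges in measure to $(q^*(S^*),C^*(S^*))$. The controls are bounded, so \eqref{eq:Y} and Doob's inequality give $\sup_{t\le\tau_m^*}|Y-Y^*|\to0$ in $L^2$.
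\end{proof}

Applying Lemma \ref{lem:stable} to a constant sequence with $\eps=0$ and $D=0$, and letting $m\to\infty$, proves the uniqueness in Item 4. This completes the proof of Theorem \ref{thm:free}.

\subsection{Proof of Proposition \ref{prop:mono}}

By concavity, a vector $q\in[0,1]^n$ equals $Q(r)$ if and only if
\begin{equation}\label{eq:kkt}
(r\mu-\Sigma q)_k\le0\ \text{ whenever }q_k<1,\qquad (r\mu-\Sigma q)_k\ge0\ \text{ whenever }q_k>0 .
\end{equation}
For Item 1, note that $b_i^*>0$ because $\mu^\top b^*>0$. Let $q(r)$ denote the right side of \eqref{eq:two}. It satisfies \eqref{eq:kkt} for $k=j$ by construction. For $r\le\hat r$, we have $q=rb^*$ if $b_j^*\ge0$, and $(q_i,q_j)=(r\mu_i/\sigma_i^2,0)$ otherwise. In both cases $(r\mu-\Sigma q)_i=0$. For $r>\hat r$, this expression is continuous and piecewise affine. Its slope is either $\mu_i$ or
\[
\mu_i-\Sigma_{12}\mu_j/\sigma_j^2=b_i^*\det(\Sigma)/\sigma_j^2>0 .
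\]
It is therefore positive, and \eqref{eq:kkt} holds for $k=i$.

For Item 2, recall that $R$ is nondecreasing. If $n=2$, both components of $Q$ are nondecreasing on $[0,\hat r]$ by the description above, and on $[\hat r,\infty)$ by \eqref{eq:two}. Now suppose that $\Sigma$ has no positive off-diagonal entry, which includes $n=1$. A positive definite matrix with this property has an entrywise nonnegative inverse \citep[Chapter 6]{berman1994}. So $b_I=\Sigma_{II}^{-1}\mu_I\ge0$ on every piece.

Finally, on the three intervals in \eqref{eq:three}, the vector $r\mu-\Sigma Q$ equals $0$, $(8r-\frac43,0,0)$, and $(13r-3,\frac{15r-5}2,0)$, respectively. Hence \eqref{eq:kkt} holds, and the second example of Section \ref{sec:num} is the required counterexample.

\subsection{Proof of Theorem \ref{thm:cost}}

Item 1 is contained in Lemmas \ref{lem:verify} and \ref{lem:rebal}, and so is the bound $\Phi\le\Psi$. Let $s>0$ from now on. The function $\Psi$ is bounded and continuous, with $\Psi(0)=0$. Hence
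\[
\psi_m:=\E\big[e^{-\beta\tau_m^*}\Psi(S^*(\tau_m^*))\big]\to0\qquad\text{as }m\to\infty .
\]
By the strong Markov property of $W$, Lemma \ref{lem:rebal} holds conditionally when rebalancing is started at a bounded stopping time from a state in $\Rb_+^n$ known at that time. We also use the safety margin
\begin{equation}\label{eq:margin}
Y_i^*+N_i(\bar L)\ge\frac{S^*}{2n}\ge\frac1{2nm}\qquad\text{on }[0,\tau_m^*].
\end{equation}
In both directions of \eqref{eq:expansion}, we mix in a small multiple of $\bar L$ to absorb the error $\Ec$, and we switch to rebalancing if the margin runs out. Fix $m$ and $\eta\in(0,1)$.

\subsubsection*{Bounding the loss from above.}

Take $L\in\Tc(\bx)$ with $\Gamma(L)<\infty$. Put $\tilde L:=(1-\eta)L+\eta\bar L$ and $\lambda:=\eta/(2nm)$. Then $\Gamma(\tilde L)\le\Gamma(L)+\eta\Psi(s)$, and in particular $\E|\tilde L|(\tau_m^*)<\infty$. By \eqref{eq:margin}, $Y_i^*+N_i(\tilde L)\ge\lambda$ on $[0,\tau_m^*]$.

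Let $S$ solve \eqref{eq:sde} with $H=\eps|\tilde L|$. Define $Y$, $X$, and $\Ec$ from the controls $(q^*(S),C^*(S),\tilde L)$, and let $\nu:=\tau_m^*\wedge\inf\{t:\Ec(t)\ge\lambda\}$. On $[0,\nu)$ we have
\[
X_i\ge Y_i^*+N_i(\tilde L)-\Ec>0,\qquad S\ge\frac1{2m}.
\]
Let $\pi^\eps$ use these controls on $[0,\nu)$, and then follow $\bar\pi^\eps$ from the state $X(\nu-)$. It\^o's formula on $[0,\nu)$, the concavity of $g$, and Lemma \ref{lem:rebal} give
\begin{equation}\label{eq:upper}
g(s)-J_\eps(\bx;\pi^\eps)\le\eps\,\E\Big[\int_{[0,\nu)}e^{-\beta t}g'(S(t))\,\dd|\tilde L|+e^{-\beta\nu}\Psi(S(\nu-))\Big].
\end{equation}
The quantity in brackets is at most $g'(1/(2m))|\tilde L|(\tau_m^*)+K_0G$, which is integrable and does not depend on $\eps$.

Lemma \ref{lem:stable} therefore applies to $\pi^\eps$ as $\eps\downarrow0$. It shows that $\sup_{t\le\nu}|Y-Y^*|\to0$ in probability. Since also $\eps|\tilde L|(\tau_m^*)\to0$, we get $\sup_{t\le\nu}\Ec(t)\to0$ in probability, and thus $\Pb(\nu=\tau_m^*)\to1$. Dominated convergence in \eqref{eq:upper} yields
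\[
\limsup_{\eps\downarrow0}\frac{g(s)-V_\eps(\bx)}\eps\le\Gamma(L)+\eta\Psi(s)+\psi_m .
\]
Let $m\to\infty$ and $\eta\downarrow0$, and take the infimum over $L$. The upper limit is then at most $\Phi(\bx)$.

\subsubsection*{Bounding the loss from below.}

For each $\eps>0$, choose an admissible $(q,C,L)$ with $J_\eps\ge V_\eps(\bx)-\eps^2$. By Item 1, Lemma \ref{lem:stable} applies as $\eps\downarrow0$. Choose $\lambda\in(0,\eta/(2nm)]$ so small that $g'(z)\le(1+\eta)g'(z')$ whenever $z\in[1/m,m]$ and $|z-z'|\le\lambda$. Put
\[
\nu:=\tau_m^*\wedge\tau\wedge\inf\{t:\Ec(t)\ge\lambda\}.
\]
Then $\Pb(\nu=\tau_m^*)\to1$.

On $[0,\nu)$, \eqref{eq:X} gives $Y_i^*+N_i(L)\ge X_i-\Ec\ge-\lambda$. By \eqref{eq:margin}, the process $\tilde L:=(1-\eta)L+\eta\bar L$ satisfies $Y_i^*+N_i(\tilde L)\ge0$ on $[0,\nu)$. From time $\nu$ on, continue it with the transfers of $\bar\pi^0$ started from $Y^*(\nu)+N(\tilde L(\nu-))$. This state has total $S^*(\nu)$, so the aggregate surplus remains $S^*$ by the uniqueness in Lemma \ref{lem:sde}. The resulting transfer process belongs to $\Tc(\bx)$. Hence
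\begin{align*}
\Phi(\bx)&\le\E\int_{[0,\nu)}e^{-\beta t}g'(S^*(t))\,\dd|L|+\eta\Psi(s)+\E\big[e^{-\beta\nu}\Psi(S^*(\nu))\big]\\
&\le(1+\eta)\,\frac{g(s)-V_\eps(\bx)+\eps^2}{\eps}+\eta\Psi(s)+\E\big[e^{-\beta\nu}\Psi(S^*(\nu))\big].
\end{align*}
The second line uses $|S(t-)-S^*(t)|\le\lambda$ for $t<\nu$, together with Lemma \ref{lem:verify}. The last expectation tends to $\psi_m$ as $\eps\downarrow0$. Letting then $m\to\infty$ and $\eta\downarrow0$ gives $\liminf_{\eps\downarrow0}(g(s)-V_\eps(\bx))/\eps\ge\Phi(\bx)$. This proves \eqref{eq:expansion}.

\subsubsection*{Showing that the coefficient is positive.}

Let $n\ge2$. Every $L\in\Tc(\bx)$ satisfies $|L|\ge(Y_i^*)^-$ on $[0,\tau^*)$. Therefore
\[
\Phi(\bx)\ge e^{-\beta m}g'(m)\,\E\Big[\max_i\sup_{t\le\tau_m^*}(Y_i^*(t))^-\Big].
\]
It suffices to show that, with positive probability, some $Y_i^*$ becomes negative before $\tau^*$.

The diffusion $S^*$ has bounded coefficients, and its variance is bounded away from zero on compact subsets of $(0,\infty)$. So it reaches $[u_n+1,\infty)$ before $\tau^*$ with positive probability. While $S^*>u_n$, the retention is the constant vector $Q(r_n)\ne0$, and all lines pay dividends. Pick $j$ with $Q_j(r_n)>0$, and pick $i\ne j$.

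If $Q_i(r_n)=0$, then $Y_i^*$ falls at the constant rate $\delta_i+\oc_i>0$, and $S^*$ stays above $u_n$ for any prescribed time with positive probability. If $Q_i(r_n)>0$, then $(Y_i^*,S^*)$ moves as a nondegenerate planar Brownian motion with drift. In both cases, $Y_i^*$ becomes negative before $S^*$ returns to $u_n$ with positive probability. This finishes Item 2.

\subsubsection*{Identifying the cheapest transfers for two lines.}

The process $L^\circ$ is the Skorokhod reflection of $Y_1^*$ in the moving interval $[0,S^*]$; see \citet{burdzy2009} for the general theory. Here it can be built directly. Make no transfers until one line hits zero. Reflect that line at zero at the expense of the other, until the other line hits zero, and then exchange the roles. During a complete phase in which Line $i$ is reflected, its surplus rises from $0$ to $S^*$. This requires an oscillation of $Y_i^*$ at least as large as the minimum of $S^*$ over the phase. By uniform continuity, each $[0,\tau_m^*]$ contains finitely many phases. Skorokhod's one-sided formula gives \eqref{eq:refl}.

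Any $L\in\Tc(\bx)$ satisfies \eqref{eq:refl} with ``$\ge$'' in place of ``$=$''. Suppose that $L\ge L^\circ$ up to the start of a phase in which $L^\circ_{12}$ is constant. Then $L_{12}\ge L^\circ_{12}$ throughout this phase, and the first relation in \eqref{eq:refl} gives $L_{21}\ge L^\circ_{21}$ as well. The other phases are symmetric. By induction, $L\ge L^\circ$ on $[0,\tau^*)$. In particular $L^\circ\le\bar L$, so $L^\circ$, kept constant after $\tau^*$, is finite and lies in $\Tc(\bx)$.

It remains to compare the discounted costs. Fix $z>0$. The function $\Lc^{q^*(z),C^*(z)}g$ is nonpositive and vanishes at $z$. Since $g''=-g'/R$ is locally Lipschitz, for almost every $z$ this function is differentiable at $z$, with derivative zero. That is,
\[
\tfrac12vg'''+\Big(\sum_i\alpha_i\Big)g''-\beta g'=0\qquad\text{almost everywhere on }(0,\infty).
\]
By the It\^o--Tanaka and occupation time formulas, $M(t):=e^{-\beta t}g'(S^*(t))$, stopped at $\tau_m^*$, is a bounded positive martingale. Since $|L|$ is adapted and nondecreasing, it follows that
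\[
\E\int_{[0,\tau_m^*]}M\,\dd|L|=\E\big[M(\tau_m^*)\,|L|(\tau_m^*)\big]\ge\E\big[M(\tau_m^*)\,|L^\circ|(\tau_m^*)\big]=\E\int_{[0,\tau_m^*]}M\,\dd|L^\circ| .
\]
Letting $m\to\infty$ gives $\Gamma(L)\ge\Gamma(L^\circ)$. This proves Item 3.

\section{Conclusion}\label{sec:concl}

With free transfers and bounded dividend rates, the diffusion problem for $n$ collaborating lines has an explicit solution under cheap or non-cheap proportional reinsurance. As the aggregate surplus grows, the retentions move along the mean--variance efficient path, and the lines begin to pay dividends in the order of their weights. With three lines, an individual retention can fall along the way.

A proportional transfer cost $\eps$ lowers the value by $\eps\Phi+o(\eps)$, and a simple rebalancing rule stays within $O(\eps)$ of the optimum. Two questions are left open: the exact optimal strategy for a fixed $\eps>0$, and the best choice of donor in \eqref{eq:Phi} when $n\ge3$.

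\appendix

\section{Proof of Lemma \ref{lem:Q}}\label{app:Q}

\begin{proof}
Completing the square shows that $Q(r)$ is the projection of $r\Sigma^{-1}\mu$ onto $[0,1]^n$ for the inner product defined by $\Sigma$. Hence $Q$ is Lipschitz on $[0,\infty)$.

Fix disjoint sets $I$ and $U$. By \eqref{eq:kkt}, if $Q(r)$ has this pattern, then $(r\mu-\Sigma Q)_I=0$, which gives $Q=rb+d$. The remaining conditions for $rb+d$ to be optimal with this pattern are affine inequalities in $r$. So each of the finitely many patterns occurs on an interval, possibly empty or a single point.

Since $(\Sigma d)_I=0$ and $b$ vanishes off $I$, we have $b^\top\Sigma d=0$. Also $\mu^\top b=b^\top\Sigma b=A$. Thus $Q^\top\Sigma Q=Ar^2+B$ and $\mu^\top Q=Ar+\mu^\top d$, which gives the formula for $h$. Inside each interval, $h'=Q^\top\Sigma Q/(2r^2)$. This expression and $h$ are both continuous on $(0,\infty)$, so $h$ is $C^1$.

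Finally, $q=0$ violates \eqref{eq:kkt} for $r>0$, so $h'>0$. Since $Q(0+)=0$, the set $U$ is empty on the first interval. There $d=0$ and $A=2h'>0$.
\end{proof}

\section{Proof of Lemma \ref{lem:sde}}\label{app:sde}

\begin{proof}
Replace $C_i^*$ in \eqref{eq:sde} by $C_i^k(z):=\oc_i\min\{1,k(z-u_i)^+\}$. The equation for $S+H$ then has bounded Lipschitz random coefficients, so there is a unique solution $S^k$. For all real $z,z'$,
\[
(z-z')\big(C_i^k(z)-C_i^l(z')\big)\ge-\oc_i\Big(\frac1k+\frac1l\Big),
\]
because the left side is nonnegative when $|z-z'|>1/k+1/l$. The difference $S^k-S^l$ is continuous. It\^o's formula and the Burkholder--Davis--Gundy and Gronwall inequalities give
\[
\E\sup_{t\le T}|S^k(t)-S^l(t)|^2\le K_T\Big(\frac1k+\frac1l\Big).
\]
Thus $S^k$ converges locally uniformly in probability to a process $S$.

The stochastic integrals converge because $q^*$ is Lipschitz. Hence the drift integrals converge too, and their limit has Lipschitz paths. So $S$ is a semimartingale whose continuous quadratic variation is $\int v(S)\,\dd t$. The occupation time formula \citep[Section IV.7]{protter2005} gives $\int_0^T\mathbf 1_{\{S(t)=u_i\}}v(S(t))\,\dd t=0$. We have $v(u_i)>0$, since either $u_i>0$, or $\delta>0$ and \eqref{eq:origin} applies. Therefore $S\neq u_i$ for almost every $t$, and $C_i^k(S^k)\to C_i^*(S)$ in measure. By bounded convergence, $S$ solves \eqref{eq:sde}.

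Uniqueness follows from the same estimate, since $(z-z')(C_i^*(z)-C_i^*(z'))\ge0$.
\end{proof}

\end{document}
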